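# See It or Set It: Local Star Numbers Remove the Power-Set and Eluder Barriers in Causal Bandits

Claude

*Autonomous unpublished manuscript*

**Keywords:** causal contextual bandits, combinatorial interventions, hidden variables, star number, optimal design, regression oracles

## Summary

Koppel and Shi ask when a nonlinear causal bandit can be learned without paying for its exponentially many interventions or for its Eluder dimension. Their answer needs given features in which all contrasts are linear. We give an answer that needs no such features. It suffices that each variable can be either *seen* as it is generated or *set* by the learner, and that each individual mechanism comes from a class with small star number and small log covering number. The graph may be unknown, dense and deep. Lower bounds show that neither the access condition nor the star-number condition can be dropped.

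## Contribution(s)

1. We prove that the outcome laws of all adaptive interventions can be learned at a cost governed by the individual mechanisms.
   Context: The closest published result for stochastic hidden nodes treats Boolean circuits of constant fan-in and logarithmic depth (Angluin et al., 2009b). It runs in polynomial time, whereas we bound only samples.
2. We prove a converse for every mechanism class, which characterizes polynomial learnability.
   Context: The converse connects the class to a known read-out of our choice. Particular architectures can be easier.
3. We obtain contextual regret of order $T^{2/3}$ from a log-loss oracle.
   Context: This exponent is optimal unless $T$ is exponential in the number of variables.
4. We show that learning takes exponentially many samples if one variable is neither seen nor set, or if the variables that cannot be set are seen only after the experiment.
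   Context: Both examples have in-degree at most three.

## Abstract

We study causal systems with $m$ variables, some visible but uncontrollable and the rest controllable but hidden. For every predictor of such a system, we construct one distribution over experiments whose average error bounds the predictor's error on every adaptive intervention. The loss factor is linear in the star number of the mechanisms and polynomial in $m$ and the alphabet size, for every graph. The construction uses rigid experiments, which either isolate a mechanism or reveal, through a second-order contrast, that the causal order was guessed incorrectly. We deduce sample complexity and regret bounds, and prove lower bounds that delimit the assumptions.

## 1 Contextual Bandits in the Staged Causal Setting

Consider $m\ge2$ nodes with values in a finite set $\Sigma$, arranged in a known sequence of stages
$$M_1,\ Y_1,\ M_2,\ Y_2,\ \dots,\ M_H,\ Y_H .$$
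Each $Y_h$ is a *visible* node, revealed as soon as it is generated. Each $M_h$ is a possibly empty set of *hidden* nodes. A hidden node is never revealed, but the learner may clamp it to any value.

A *network* $C$ consists of an ordering of the nodes that refines this sequence, and a kernel $P_i(\cdot\mid z)$, $z\in\Sigma^m$, for each node $i$. The kernel depends only on nodes that precede $i$, and it belongs to a known class $\mathcal P_i$. The kernels, the graph and the order within each $M_h$ are unknown.

Let $\bar\Sigma=\Sigma\cup\{*\}$, where $*$ leaves a node free. An action is a *regime* $a=(a_1,\dots,a_H)$, in which $a_h:\Sigma^{h-1}\to\bar\Sigma^{M_h}$ chooses the clamps at stage $h$ from the earlier observations. The finite set of regimes is $\mathcal A$.

In round $t$, a possibly adversarial context $x_t$ arrives. Each context has its own network. The learner chooses a regime $a^t$, observes $Y^t\in\Sigma^H$, and earns $\rho(x_t,a^t,Y^t)\in[0,1]$. The function $\rho$ is known and may charge for clamps. With $\mu(x,a)$ denoting the mean reward, the regret is
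$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\max_{a\in\mathcal A}\mu(x_t,a)-\mu(x_t,a^t)\Big).\tag{1}$$

The case $H=1$ is the reward-only problem with subset interventions that motivates Koppel and Shi. An ordinary *control* variable is a hidden node with a known constant mechanism. A node that can be both seen and set is a hidden node with a visible copy.

Already for $H=1$, there are exponentially many actions and the reward class can have exponential Eluder dimension (Section 2.1). Our **contributions** show that neither quantity determines the difficulty:

- **A design for all networks at once** (Section 3 and Theorem 1).
- **Learning and regret bounds** in terms of the individual mechanisms (Theorems 2–3 and Proposition 1).
- **Converse results** for the star number, the access model and the horizon (Theorems 4–6).

Related work is discussed in Appendix A (see Table 1).

## 2 Responses, Star Numbers, and Combinatorial Bottlenecks

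For a clamp pattern $u=(u_1,\dots,u_H)$, the *response* of a network is
$$q(y\mid u)=\sum_{z:\ (z_{Y_1},\dots,z_{Y_H})=y}\ \prod_{i\text{ not clamped}}P_i(z_i\mid z)\prod_{i\text{ clamped}}\mathbf 1\{z_i\text{ equals its clamp}\}.\tag{2}$$
Under regime $a$ the observations have law $q_a(y)=q(y\mid a(y))$, where $a(y)=(a_h(y_{<h}))_{h\le H}$.

A *predictor* is any product of conditional distributions $g(y\mid u)=\prod_hg_h(y_h\mid u_{\le h},y_{<h})$, and $g_a$ is defined in the same way. Responses and mixtures of responses are predictors. We write
$$\mathrm{dist}(g,q)=\max_{a\in\mathcal A}\mathrm{TV}(g_a,q_a),\qquad \mathrm{Hel}^2(p,p')=\sum_y\big(\sqrt{p(y)}-\sqrt{p'(y)}\big)^2 ,$$
and recall that $\mathrm{TV}^2\le\mathrm{Hel}^2$.

A *probe* is a triple $\psi=(z,w,c)$, with an input $z$, a function $w:\Sigma\to[0,1]$ and a number $c\in[0,1]$. The *residual* of a kernel $P$ is
$$\mathrm{res}_P(\psi)=c-\sum_{v\in\Sigma}P(v\mid z)\,w(v).$$

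**Definition 1 (Star number).** An *$\eta$-star* of size $N$ consists of kernels $P^1,\dots,P^N\in\mathcal P$ and probes $\psi_1,\dots,\psi_N$ such that, for every $j$,
$$|\mathrm{res}_{P^j}(\psi_j)|>\eta\qquad\text{and}\qquad\sum_{l\ne j}\mathrm{res}_{P^j}(\psi_l)^2\le\eta^2 .$$
The supremum of such $N$ is $\mathrm{star}(\mathcal P,\eta)$.

This adapts the star numbers of Hanneke and Yang (2015) and Foster et al. (2021b) to kernels. Every star is an Eluder sequence (Russo & Van Roy, 2013) for the residual functions together with zero. Bounding the star number is therefore a weaker requirement than bounding that local Eluder dimension.

Fix an accuracy $\varepsilon\in(0,1)$.

**Assumption 1 (Local complexity).** For an integer $d\ge1$, we have $\mathrm{star}(\mathcal P_i,\eta)\le d$ for every node $i$ and every $\eta\ge\varepsilon/(6m)$.

**Assumption 2 (Reference law).** Each hidden node $i$ has a known distribution $\nu_i$ with $\sum_vP(v\mid z)^2/\nu_i(v)\le s$ for all $P\in\mathcal P_i$ and all $z$.

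Assumption 2 always holds with $s=|\Sigma|$. Its purpose is to allow finely discretized continuous nodes.

### 2.1 Formalizing the power-set and Eluder bottlenecks

Take binary controls $X_1,\dots,X_n$ with natural value $0$, and an unknown $\sigma\in\{0,1\}^n$. Add a hidden chain and one visible bit:
$$Z_0\equiv1,\qquad Z_j=Z_{j-1}\cdot\mathbf 1\{X_j=\sigma_j\},\qquad Y\sim\mathrm{Ber}(\tfrac12+\Delta Z_n).\tag{3}$$
All effects pass through the single mediator $Z_n$. Yet the action that only sets $X=\sigma'$ has mean outcome $\frac12+\Delta\mathbf 1\{\sigma'=\sigma\}$. Any contrast features that work for all $\sigma$ therefore have rank at least $2^n-1$. The Eluder dimension at scales below $\Delta$ is also at least $2^n-1$.

The example is nevertheless easy. Clamping $Z_{n-1}=1$ exposes $\sigma_n$, and the learner can then work backwards. The next section finds such experiments in general.

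## 3 Rigid Contrast Designs

### 3.1 Regression oracle

**Assumption 3 (Log-loss oracle).** Given the past and $x_t$, an oracle returns a predictor $g^t$. Writing $q^t$ for the true response at $x_t$, almost surely
$$\sum_{t\le T}\log\frac{q^t_{a^t}(Y^t)}{g^t_{a^t}(Y^t)}\le\mathsf R_{\log}(T).$$

If the map from contexts to networks lies in a finite class $\mathcal F$, the Bayes mixture gives $\mathsf R_{\log}(T)=\log|\mathcal F|$.

For a single context we use covers. A *$\zeta$-cover* of $\mathcal P$ is a set of kernels that contains, for each $P\in\mathcal P$, some $P'$ with $P\le e^\zeta P'$ pointwise. We require $P'$ to depend only on coordinates on which $P$ depends. Let $\ell(\zeta)$ bound the logarithm of the smallest cover size of every $\mathcal P_i$.

### 3.2 Tests, defects, and rigid witnesses

Fix a predictor $g$ and a stage $h$. A *prefix* $b$ assigns a value in $\Sigma$ to every node before $M_h$. It is the history of a run in which all earlier hidden nodes were clamped. A *test* $\tau$ has three parts:

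- a clamp pattern on $M_h$;
- a rule that chooses later clamps from the observations $y_h,y_{h+1},\dots$ as they arrive;
- an event $E$ concerning $(y_h,\dots,y_H)$.

Let $g(b,\tau)$ be the probability of $E$ computed from $g_h,\dots,g_H$ after history $b$. Let $q(b,\tau)$ be its probability when the network is run from stage $h$ with the earlier nodes held at $b$. Let $z(b,\tau)\in\Sigma^m$ list $b$ and the clamped values in $M_h$, with a fixed default symbol elsewhere.

For $i\in M_h$ and $v\in\bar\Sigma$, the test $\tau^{i\leftarrow v}$ changes only the entry of node $i$. For a distribution $p$ on $\Sigma$ and a function $F$ of tests, define the *local contrast*
$$\partial_{i,p}F(\tau)=F(\tau^{i\leftarrow*})-\sum_{v\in\Sigma}p(v)F(\tau^{i\leftarrow v}).\tag{4}$$
Contrasts at different nodes commute.

We say that $\tau$ *isolates* node $i$ in network $C$ in the following two cases, and attach a probe to it.

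- If $i\in M_h$, the test must leave $i$ free and clamp every node of $M_h$ that precedes $i$ in $C$. Its probe is $\psi_i(b,\tau)=\big(z(b,\tau),\ v\mapsto g(b,\tau^{i\leftarrow v}),\ g(b,\tau)\big)$.
- If $i=Y_h$, the test must clamp all of $M_h$, and $E$ must concern only $y_h$. Its probe is $\psi_i(b,\tau)=\big(z(b,\tau),\ \mathbf 1_E,\ g(b,\tau)\big)$.

For hidden $i$ and any kernel $P$, the residual of this probe is $\partial_{i,p}g(b,\tau)$ with $p=P(\cdot\mid z(b,\tau))$. The *defect* of $g$ at node $i$ is
$$\mathrm{def}^C_i(b)=\max_{\tau\text{ isolates }i\text{ in }C}\big|\mathrm{res}_{P_i}(\psi_i(b,\tau))\big| .$$

A test that isolates $i$ in one network may fail to do so in another, and there are exponentially many possible predecessor sets. We deal with this by mildly penalizing free nodes. Let $f(\tau)$ be the number of free nodes in $M_h$. A *rigid witness* for $(C,i,b)$ is an isolating test that maximizes
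$$(1-1/m)^{f(\tau)}\,\big|\mathrm{res}_{P_i}(\psi_i(b,\tau))\big| .\tag{5}$$
Clamping any further node $j$ shrinks the residual of a rigid witness, so $g$ predicts a large second-order contrast in $i$ and $j$. If the witness fails to isolate $i$ in the true network, one of these contrasts is in fact zero. The error of $g$ is then detectable anyway.

### 3.3 Algorithm

**Algorithm 1: RigidContrast.** The inputs are $\varepsilon$ and an exploration rate $\gamma$. In each round $t$:

1. Observe $x_t$ and obtain $g^t$ from the oracle.
2. Choose a distribution $\pi_{g^t}$ that satisfies (6) below for all networks.
3. With probability $\gamma$, draw $a^t\sim\pi_{g^t}$. Otherwise play a regime with the largest predicted reward.
4. Pass $(x_t,a^t,Y^t)$ to the oracle.

Step 2 is a linear feasibility problem determined by $g^t$ and the known classes. We do not claim that it can be solved efficiently. Learning is NP-hard already for deterministic circuits of constant fan-in (Angluin et al., 2009a).

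## 4 Learning and Regret Without Combinatorial or Eluder Scaling

Complete proofs are in Appendices B–E. Throughout,
$$L=\lceil\log_2(6m/\varepsilon)\rceil,\qquad D=2^{16}\,s^2m^6d\,L^3 .$$

### 4.1 The design certificate and its consequences

**Theorem 1 (Local-to-global design).** *Under Assumptions 1–2, for every predictor $g$ there is a distribution $\pi_g$ on $\mathcal A$ such that the response $q$ of every network satisfies*
$$\mathrm{dist}(g,q)\le\varepsilon+\sqrt{D\;\mathbb E_{a\sim\pi_g}\mathrm{Hel}^2(g_a,q_a)} .\tag{6}$$

The proof has three steps. First, a large error on any regime forces a large defect at one node. Second, perturbing a rigid witness in at most two coordinates tests that node under every causal order. Third, a small star number forces different networks to share informative witnesses.

**Theorem 2 (Learning all interventions).** *Suppose that there is one context and that Assumptions 1–2 hold. Put $\zeta=\varepsilon^2/(2mD)$. After any number*
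$$T\ge\frac{2D\,\big(m\,\ell(\zeta)+2\log(1/\delta)\big)}{\varepsilon^2}$$
*of experiments, a learner can output $\bar g$ with $\mathrm{dist}(\bar g,q)\le2\varepsilon$, with probability at least $1-\delta$.*

The same $\bar g$ yields a $4\varepsilon$-optimal regime for every reward function and every set of permitted regimes, even if these are specified afterwards.

**Theorem 3 (Contextual regret).** *Under Assumptions 1–3, put $\mathsf E=\mathsf R_{\log}(T)+2\log(2/\delta)$ and $\gamma=\min\{1,(D\mathsf E/T)^{1/3}\}$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}(T)\le4(D\mathsf E)^{1/3}T^{2/3}+2\varepsilon T+\log(2/\delta).$$

### 4.2 Sufficient structural conditions

**Proposition 1.** *The following bounds hold for $\eta,\zeta\in(0,1)$.*

(i) ***Low-rank mechanisms.*** *If $\mathcal P$ lies in an $r$-dimensional space of functions of $(z,v)$, then $\mathrm{star}(\mathcal P,\eta)\le2r+2$ and $\ell(\zeta)\le m+r\log(3|\Sigma|/\zeta)$.*

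(ii) ***Logistic mechanisms with any number of parents.*** *Let $\Sigma=\{0,1\}$, and let $P(1\mid z)$ be the logistic function of $\langle\theta,(1,z)\rangle$ with $\|\theta\|_1\le B$. Then $\mathrm{star}(\mathcal P,\eta)\le(1+e^{2B})(m+2)$ and $\ell(\zeta)\le(m+1)\log(1+2B(m+1)/\zeta)$.*

(iii) ***Nonparametric mechanisms.*** *Let $\Sigma\subset[0,1]$ be any finite grid and $\nu$ a known distribution on it. Let $P(v\mid z)=\nu(v)\varphi(z_S,v)$, where $S$ is an unknown set of $k$ nodes and $\varphi\ge0$ is $\Lambda$-Lipschitz on $[0,1]^{k+1}$ in the maximum norm, with $\Lambda\ge1$. Then one may take $s=1+\Lambda$, and*
$$\mathrm{star}(\mathcal P,\eta)\le36\binom mk\Big\lceil\frac{36\Lambda^2}{\eta^2}\Big\rceil^{k+1},\qquad\ell(\zeta)\le k\log m+O(\Lambda/\zeta)^{k+2}.$$

Thus, for constant $B$, a logistic network of arbitrary depth and in-degree can be learned from polynomially many one-bit observations. For constant $k$, noisy nonparametric networks of arbitrary depth are polynomially learnable, uniformly in the grid size.

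**Remark 1 (Partially observed control).** Part (i) includes probability tables on $k$ unknown parents, with $r\le\binom mk|\Sigma|^{k+1}$. A factored partially observed MDP with a bounded number of parents per variable is therefore polynomially learnable if its latent variables can be overwritten during training. No observability condition is needed. Without overwriting, even the tabular problem is exponentially hard (Krishnamurthy et al., 2016).

### 4.3 Necessity and lower bounds

**Theorem 4 (The star number is necessary for every class).** *Let $\mathcal P$ be any class of kernels on $n$ inputs, with $|\Sigma|\ge2$, that has an $\eta$-star of size $N\ge64$. There is a system with $H=1$ and $n+\lceil\log_2N\rceil+2$ nodes, in which one hidden mechanism lies in $\mathcal P$ and all others are known, with the following property. Achieving $\mathrm{dist}(\bar g,q)\le\eta/8$ with probability $3/4$ on every instance requires $T\ge N/16$.*

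**Corollary 1 (Characterization).** *Let $\mathcal P^{(n)}$ be finite classes of kernels on $n$ inputs, with $|\Sigma|\ge2$ and $\log|\mathcal P^{(n)}|$ polynomially bounded in $n$. The following are equivalent.*

(a) *$\mathrm{star}(\mathcal P^{(n)},\eta)\le\mathrm{poly}(n,1/\eta)$.*

(b) *Consider any system in which each node has either a known kernel or an unknown kernel from $\mathcal P^{(n)}$ applied to $n$ designated nodes. It can be learned to distance $\varepsilon$, with probability $3/4$, from $\mathrm{poly}(m,n,1/\varepsilon)$ experiments.*

Theorem 2 shows that (a) implies (b). Theorem 4 gives the reverse implication, because the kernels of a star are distinct and so $N\le|\mathcal P^{(n)}|$.

**Theorem 5 (Seen in time, or set).** *In each of the following relaxations of the model, there is a family of networks on a known graph for which any learner using $T$ experiments attains $\mathrm{dist}(\bar g,q)\le1/5$ with worst-case probability at most $(T+1)2^{-n}$.*

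(a) *One node can be neither seen nor set. Here $m=2n+2$, $|\Sigma|=2$, and the in-degree is two.*

(b) *Every node can be seen or set, but observations arrive only after all clamps are chosen. Here $m=5n+1$, $|\Sigma|=4$, and the in-degree is three.*

**Theorem 6 (The horizon exponent).** *For $n\ge2$ and every $T$, there are a gap $\Delta$ and a known reward function for the family (3) such that every learner has, for some $\sigma$,*
$$\mathbb E\,\mathrm{Reg}(T)\ge\tfrac1{200}\min\big\{T^{2/3},\sqrt{2^nT}\big\}.$$

This family has $d,s=O(1)$ and $\mathsf R_{\log}(T)\le n$. Theorem 3 with $\varepsilon=1/T$ is therefore tight in $T$, up to logarithms, for $2\le T\le8^n$.

## 5 Conclusion and Future Work

When each variable can be seen in time or set, polynomial learnability is decided by the individual mechanisms and not by the size or Eluder dimension of the reward class. The exponent of $m$ in $D$ is probably not optimal. It also remains to identify architectures for which the design can be computed efficiently, or can be restricted to a few simultaneous clamps.

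## References

J. Acharya, A. Bhattacharyya, C. Daskalakis, and S. Kandasamy. Learning and testing causal models with interventions. *NeurIPS*, 2018.

A. Agarwal, J. Qian, A. Rakhlin, and T. Zhang. The non-linear F-design and applications to interactive learning. *ICML*, 2024.

N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 2009.

D. Angluin, J. Aspnes, J. Chen, and L. Reyzin. Learning large-alphabet and analog circuits with value injection queries. *Machine Learning*, 2008.

D. Angluin, J. Aspnes, J. Chen, and Y. Wu. Learning a circuit by injecting values. *Journal of Computer and System Sciences*, 2009a.

D. Angluin, J. Aspnes, J. Chen, D. Eisenstat, and L. Reyzin. Learning acyclic probabilistic circuits using test paths. *JMLR*, 10:1881–1911, 2009b.

M. Q. Elahi, M. Kocaoglu, and M. Ghasemi. Information-directed sampling for causal bandits. arXiv:2607.15577, 2026.

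D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021a.

D. J. Foster, A. Rakhlin, D. Simchi-Levi, and Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: a disagreement-based perspective. *COLT*, 2021b.

S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

A. Koppel and L. Shi. ContrastSpanner: learning low-rank causal contrasts to alleviate power-set and Eluder barriers.

A. Krishnamurthy, A. Agarwal, and J. Langford. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.

J. Lee, A. Agarwal, C. Dann, and T. Zhang. Learning in POMDPs is sample-efficient with hindsight observability. *ICML*, 2023.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

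Z. Yan, D. Wei, D. A. Katz, P. Sattigeri, and A. Tajer. Causal bandits with general causal models and interventions. *AISTATS*, 2024.

T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 2022.

Y. Zhu, D. J. Foster, J. Langford, and P. Mineiro. Contextual bandits with large action spaces: made practical. *ICML*, 2022.

# Supplementary Materials

## A Further Discussion of Related Work

| Reference | Feedback | Mechanisms | Main restriction |
|---|---|---|---|
| **This work** | Each node is seen in time or can be set | Arbitrary classes | Local star and covering numbers; no running-time bound |
| Koppel & Shi; Zhu et al. (2022) | Reward | Contrasts or rewards linear in given features | Small feature rank |
| Angluin et al. (2009b) | Output | Stochastic, Boolean | Constant fan-in, logarithmic depth |
| Angluin et al. (2008) | Output | Deterministic, large alphabet | Bounded fan-in and shortcut width |
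| Acharya et al. (2018) | All non-latent nodes | Tables | Known graph; bounded in-degree and confounded components |
| Yan et al. (2024) | All nodes | Lipschitz classes | Known graph; Eluder dimension; exponential in depth |

Table 1: Guarantees for large intervention spaces.

**Hidden nodes.** For $H=1$, our experiments are the value injection queries of Angluin et al. (2009a), who introduced the idea of testing a gate by comparing its free and clamped behavior. Angluin et al. (2009b) test stochastic gates along single paths. They show that such tests attenuate the signal and fail for larger alphabets. Our witnesses need not be paths, and rigidity avoids enumerating parent sets. The paired pads in Theorem 5(b) are in the spirit of their counterexample to test paths.

**Observed nodes.** Elahi et al. (2026) allow non-manipulable variables, but observe the variables of a known graph. Lee et al. (2023) show that partially observed MDPs are learnable if *all* latent states are revealed after each episode. Theorem 5(b) shows that hindsight for some variables and control of the others do not combine in the same way.

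**Borrowed techniques.** Lemma 2 is a telescoping argument in the style of Kakade and Langford (2002). Decoupling appears in Zhang (2022). Foster et al. (2021a) developed the reduction from decision making to Hellinger estimation, and bounded their decision-estimation coefficient by the star number of a reward class. That global star number is exponential in example (3). Inequality (6) resembles the nonlinear designs of Agarwal et al. (2024), with a design that changes with the predictor. Lemma 6 is a standard trace bound (see Alon, 2009).

## B Proof of Theorem 1

Fix a predictor $g$. Call a regime *full* if it always clamps every hidden node. For a full regime $a$ and a node $i$, the notation $b\sim g_a$ means the prefix at the stage of $i$ when the observations are drawn from $g_a$.

### B.1 From global error to a local defect

**Lemma 1 (Local identity).** *Let $i\in M_h$, and suppose $\tau$ clamps every node of $M_h$ that precedes $i$ in $C$. Then $\partial_{i,p}q(b,\tau)=0$ for $p=P_i(\cdot\mid z(b,\tau))$.*

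*Proof.* Every node before $i$ has a fixed value, so a free node $i$ is drawn from $p$. Conditional on its value being $v$, the remaining run has the law of the run under $\tau^{i\leftarrow v}$. ∎

**Lemma 2 (Telescoping).** *Let $\delta_i=\max_{a\text{ full}}\mathbb E_{b\sim g_a}\mathrm{def}^C_i(b)$. Then $\mathrm{dist}(g,q)\le\sum_i\delta_i$, where the sum is over all $m$ nodes.*

*Proof.* List the hidden nodes in the order of $C$ as $i_1,\dots,i_n$. Let $\mathcal A_l$ be the set of regimes that always clamp $i_1,\dots,i_l$. Put $V_l=\max_{a\in\mathcal A_l}\mathrm{TV}(g_a,q_a)$, so that $V_0=\mathrm{dist}(g,q)$.

Fix $a\in\mathcal A_{l-1}$ and an event $F\subseteq\Sigma^H$, and let $i=i_l\in M_h$. The regime clamps all hidden nodes of earlier stages. Each history $y_{<h}$ therefore determines a prefix $b$ and a test $\tau$, whose event is the section of $F$ at $y_{<h}$. We have
$$g_a(F)=\sum_{y_{<h}}g_a(y_{<h})\,g(b,\tau),$$
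and the same formula holds for $q$.

At each history where $a$ leaves $i$ free, $\tau$ isolates $i$. At these histories, clamp $i$ instead to a draw from $P_i(\cdot\mid z(b,\tau))$. This gives a random regime $a'\in\mathcal A_l$.

Lemma 1 gives $\mathbb E\,q_{a'}(F)=q_a(F)$. The law of the prefix under $g_a$ is also its law under a full regime, so the definition of the defect gives $|g_a(F)-\mathbb E\,g_{a'}(F)|\le\delta_i$. Hence $V_{l-1}\le V_l+\delta_{i_l}$.

Finally, let $a$ be full. Given the past, the law of $y_h$ under $q_a$ is a row of $P_{Y_h}$. Its total variation distance from the corresponding row of $g_h$ is at most $\mathrm{def}^C_{Y_h}(b)$. Coupling the two processes one observation at a time gives $V_n\le\sum_h\delta_{Y_h}$. ∎

### B.2 Rigid witnesses test every causal order

Fix a network $C'$ with kernels $P'_j$, a node $i$ at stage $h$, and a full regime $a$. For each prefix $b$, choose a rigid witness $\tau_b$ for $(C',i,b)$. Put
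$$\psi_b=\psi_i(b,\tau_b),\qquad X(b)=|\mathrm{res}_{P'_i}(\psi_b)|\in[0,1].$$

**Lemma 3 (Rigidity).** *We have $X(b)\ge\mathrm{def}_i^{C'}(b)/3$. If $i$ is hidden, put $p'=P'_i(\cdot\mid z(b,\tau_b))$. Then for every $j\in M_h\setminus\{i\}$ that is free in $\tau_b$, and every distribution $p$ on $\Sigma$,*
$$|\partial_{j,p}\,\partial_{i,p'}\,g(b,\tau_b)|\ge X(b)/m .$$

*Proof.* The first claim follows from (5), since $f\le m-1$ and $(1-1/m)^{m-1}>1/3$.

A free node $j\neq i$ comes after $i$ in $C'$. For $v\in\Sigma$, the test $\tau_b^{j\leftarrow v}$ therefore still isolates $i$, has the same row $p'$, and has one fewer free node. Maximality in (5) gives
$$|\partial_{i,p'}g(b,\tau_b^{j\leftarrow v})|\le(1-1/m)X(b).$$
Average over $v\sim p$ and compare with $|\partial_{i,p'}g(b,\tau_b)|=X(b)$. ∎

We now define a distribution $\pi_{C'}$ on regimes. Start with the regime that follows $a$ before stage $h$ and, on reaching prefix $b$, follows $\tau_b$. If $i$ is visible, make no change. If $i$ is hidden, draw $J$ uniformly from $M_h$. Then overwrite the entry of each node $j\in\{i,J\}$ with an independent draw from
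$$\lambda_j=\tfrac12(\text{point mass at }*)+\tfrac12\nu_j .$$
The same draws are used at every prefix. Write $\tilde a$ for the resulting regime and $\tilde\tau_b$ for the resulting test at $b$.

**Lemma 4 (Transfer to any network).** *For every $\eta>0$ and every network $C$, with kernels $P_j$ and response $q$,*
$$\mathbb E_{b\sim g_a}\Big[\mathbf 1\{X(b)>\eta\}\min\{\mathrm{res}_{P_i}(\psi_b)^2,\eta^2\}\Big]\le64s^2m^3\;\mathbb E_{\tilde a\sim\pi_{C'}}\mathrm{Hel}^2(g_{\tilde a},q_{\tilde a}).$$

*Proof.* **Step 1: Contrasts are bounded by mean squares.** Let $p$ be a row of a kernel in $\mathcal P_j$, with $j$ hidden. Then
$$\partial_{j,p}F(\tau)=\mathbb E_{v\sim\lambda_j}\big[\omega(v)F(\tau^{j\leftarrow v})\big],\qquad\omega(*)=2,\quad\omega(v)=-2p(v)/\nu_j(v).$$
Assumption 2 gives $\mathbb E_{\lambda_j}\omega^2\le2+2s\le4s$. By Cauchy–Schwarz, a squared contrast is at most $4s$ times the mean of $F^2$ over the resampled entry. Likewise, a squared double contrast is at most $16s^2$ times the mean of $F^2$ over both resampled entries.

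**Step 2: One prefix.** Fix $b$ with $X(b)>\eta$, and let $F(\tau)=g(b,\tau)-q(b,\tau)$. We claim that
$$\min\{\mathrm{res}_{P_i}(\psi_b)^2,\eta^2\}\le16s^2m^3\;\mathbb E\,F(\tilde\tau_b)^2 .\tag{7}$$

*Case 1: $i$ is visible.* The residual equals $F(\tau_b)$, and $\tilde\tau_b=\tau_b$.

*Case 2: $i$ is hidden and $\tau_b$ isolates $i$ in $C$.* By Lemma 1, the residual equals $\partial_{i,p}F(\tau_b)$ with $p=P_i(\cdot\mid z(b,\tau_b))$. The event $J=i$ has probability at least $1/m$. By Step 1, the squared residual is at most $4sm\,\mathbb EF(\tilde\tau_b)^2$.

*Case 3: $i$ is hidden and $\tau_b$ does not isolate $i$ in $C$.* Let $j$ be the first node of $M_h$, in the order of $C$, that is free in $\tau_b$. Then $j$ precedes $i$. All predecessors of $j$ have fixed values, and $i$ is not among them.

With $p=P_j(\cdot\mid z(b,\tau_b))$, Lemma 1 therefore gives $\partial_{j,p}q(b,\tau_b^{i\leftarrow v})=0$ for every $v\in\bar\Sigma$. Hence $\partial_{j,p}\partial_{i,p'}q(b,\tau_b)=0$. Lemma 3 and Step 1 now give
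$$\frac{\eta^2}{m^2}\le\big(\partial_{j,p}\partial_{i,p'}F(\tau_b)\big)^2\le16s^2\,\mathbb E\big[F(\tilde\tau_b)^2\mid J=j\big]\le16s^2m\,\mathbb EF(\tilde\tau_b)^2 .$$
This proves (7).

**Step 3: Averaging over prefixes.** Let $Q,Q'$ be laws of a pair $(b,y)$, with any versions of their conditional laws. Then
$$\sqrt{Q(b)}\Big(\sqrt{Q(y\mid b)}-\sqrt{Q'(y\mid b)}\Big)=\Big(\sqrt{Q(b,y)}-\sqrt{Q'(b,y)}\Big)+\sqrt{Q'(y\mid b)}\Big(\sqrt{Q'(b)}-\sqrt{Q(b)}\Big).$$
Square and sum. Since marginalization does not increase Hellinger distance,
$$\mathbb E_{b\sim Q}\,\mathrm{Hel}^2\big(Q(\cdot\mid b),Q'(\cdot\mid b)\big)\le4\,\mathrm{Hel}^2(Q,Q').$$
Apply this to $Q=g_{\tilde a}$ and $Q'=q_{\tilde a}$. The prefix has the same law under $g_{\tilde a}$ as under $g_a$. Moreover, $|F(\tilde\tau_b)|$ is at most the total variation distance between the two conditional laws. Averaging (7) completes the proof. ∎

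### B.3 Decoupling and construction of the design

**Lemma 5 (Decoupling).** *Suppose that $\mathrm{star}(\mathcal P,\eta)\le d$. Let $(P',\psi)$ be a random pair with $P'\in\mathcal P$ and $|\mathrm{res}_{P'}(\psi)|>\eta$ almost surely. Let $P$ have the law of $P'$ and be independent of the pair. Then*
$$\mathbb E\min\{\mathrm{res}_P(\psi)^2,\eta^2\}\ge\frac{\eta^2}{4d}.$$

*Proof.* Draw $2d$ independent copies $(P^j,\psi_j)$ of the pair. The indices $j$ with $\sum_{l\ne j}\mathrm{res}_{P^j}(\psi_l)^2\le\eta^2$ form a star, so there are at most $d$ of them. Every other index satisfies $\sum_{l\ne j}\min\{\mathrm{res}_{P^j}(\psi_l)^2,\eta^2\}\ge\eta^2$. The sum of these truncated terms over the $2d(2d-1)$ ordered pairs is thus at least $d\eta^2$. Take expectations. ∎

*Proof of Theorem 1.* Only networks with $\mathrm{dist}(g,q)>\varepsilon$ need consideration.

**Step 1: Assign a type to each network.** Let $C'$ be such a network, with response $q'$. Choose $\xi\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ with $\xi<\mathrm{dist}(g,q')\le2\xi$, and put $\eta_0=\xi/(6m)$. By Lemmas 2 and 3, there are a node $i$ and a full regime $a$ whose rigid witnesses satisfy $\mathbb E_{b\sim g_a}X(b)>2\eta_0$.

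At most $L$ of the scales $\eta_l=2^l\eta_0$, $l\ge0$, are below one. Summing over these scales,
$$X\le\eta_0+\sum_l\eta_l\mathbf 1\{X>\eta_l\}.$$
Consequently one of them, say $\eta$, satisfies
$$\Pr_{b\sim g_a}\big(X(b)>\eta\big)\ge\frac{\eta_0}{L\eta}.\tag{8}$$
Fix these choices for $C'$, which also fixes $\pi_{C'}$. Call $(\xi,i,\eta)$ the *type* of $C'$. There are at most $mL^2$ types.

**Step 2: A design for each prior.** Fix a type and a finitely supported prior on networks of that type. Draw $C$ and $C'$ independently from the prior. Given $C'$, draw $b$ from its prefix law conditioned on $X(b)>\eta$.

Since $\eta\ge\eta_0\ge\varepsilon/(6m)$, Lemma 5 applies to the pair $(P'_i,\psi_b)$. Remove the conditioning using (8), and then apply Lemma 4. With $q$ the response of $C$, this gives
$$64s^2m^3\;\mathbb E_{C,C'}\,\mathbb E_{\tilde a\sim\pi_{C'}}\mathrm{Hel}^2(g_{\tilde a},q_{\tilde a})\ \ge\ \frac{\eta_0}{L\eta}\cdot\frac{\eta^2}{4d}\ \ge\ \frac{\xi^2}{144m^2dL}.$$
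The design $\mathbb E_{C'}\pi_{C'}$ therefore has prior-average error at least $c_\xi=\xi^2/(9216\,s^2m^5dL)$.

**Step 3: A design for all networks.** By the minimax theorem, every finite set of networks of one type admits a design with error at least $c_\xi$ on each member. Each of these constraints is closed, and the simplex on $\mathcal A$ is compact. One design therefore works for the whole type.

Let $\pi_g$ be the uniform mixture of these designs over the types that occur. Since $\xi\ge\mathrm{dist}(g,q)/2$, every network with $\mathrm{dist}(g,q)>\varepsilon$ satisfies
$$\mathbb E_{a\sim\pi_g}\mathrm{Hel}^2(g_a,q_a)\ge\frac{c_\xi}{mL^2}\ge\frac{\mathrm{dist}(g,q)^2}{36864\,s^2m^6dL^3}\ge\frac{\mathrm{dist}(g,q)^2}{D}.\qquad∎$$

## C Proofs of Theorems 2–3

Let $\mathbb E_t$ condition on the past and on $x_t$, and put $e_t=\mathbb E_t\,\mathrm{Hel}^2(g^t_{a^t},q^t_{a^t})$. Then
$$\mathbb E_t\sqrt{g^t_{a^t}(Y^t)/q^t_{a^t}(Y^t)}=1-e_t/2\le\exp(-e_t/2).$$
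The running product of these square roots, multiplied by $\exp(\sum_te_t/2)$, is a nonnegative supermartingale. By Markov's inequality and Assumption 3, with probability at least $1-\delta$,
$$\sum_te_t\le\mathsf R_{\log}(T)+2\log(1/\delta).$$
Algorithm 1 ensures that $e_t\ge\gamma\,\mathbb E_{a\sim\pi_{g^t}}\mathrm{Hel}^2(g^t_a,q^t_a)$. On the same event, Theorem 1 and Cauchy–Schwarz give
$$\sum_{t\le T}\mathrm{dist}(g^t,q^t)\le\varepsilon T+\sqrt{\frac{TD\,\big(\mathsf R_{\log}(T)+2\log(1/\delta)\big)}{\gamma}} .\tag{9}$$

*Proof of Theorem 2.* Consider the tuples of kernels from the $\zeta$-covers that are compatible with some ordering. There are at most $\exp(m\ell(\zeta))$ of them. By (2), the response $q'$ of one such tuple satisfies $q\le e^{m\zeta}q'$. The Bayes mixture over these responses, with a uniform prior, therefore has
$$\mathsf R_{\log}(T)\le m\ell(\zeta)+m\zeta T .$$
Run Algorithm 1 with $\gamma=1$ and output $\bar g=T^{-1}\sum_tg^t$. By convexity and (9),
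$$\mathrm{dist}(\bar g,q)\le\varepsilon+\sqrt{\varepsilon^2/2+Dm\zeta}=2\varepsilon.\qquad∎$$

*Proof of Theorem 3.* If $\gamma=1$, the stated bound exceeds $T$. Otherwise, each exploration round has regret at most one, and each greedy round has regret at most $2\,\mathrm{dist}(g^t,q^t)$.

The number $N$ of exploration rounds satisfies $\mathbb Ee^N\le e^{2\gamma T}$. Hence $N\le2\gamma T+\log(2/\delta)$ with probability at least $1-\delta/2$. Combining this with (9) at level $\delta/2$ gives
$$\mathrm{Reg}(T)\le2\gamma T+\log(2/\delta)+2\varepsilon T+2\sqrt{TD\mathsf E/\gamma}.$$
Substitute the value of $\gamma$. ∎

## D Local Geometry: When the Assumptions Hold

**Lemma 6.** *Let $A$ be an $N\times N$ matrix of rank at most $r$. If $A_{jj}\ne0$ and $\sum_lA_{jl}^2\le cA_{jj}^2$ for all $j$, then $N\le cr$.*

*Proof.* Scale the rows so that the diagonal entries equal one. Then $N^2=(\mathrm{tr}A)^2\le r\|A\|_F^2\le rcN$. ∎

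*Proof of Proposition 1.* **(i)** The residual matrix $A_{jl}=\mathrm{res}_{P^j}(\psi_l)$ of a star has rank at most $r+1$. Apply Lemma 6 with $c=2$.

For the cover, split $\mathcal P$ into at most $2^m$ parts according to the coordinates on which a kernel depends. By the volume bound, each part contains a $(\zeta/|\Sigma|)$-net in the maximum norm of size at most $(3|\Sigma|/\zeta)^r$. Add $\zeta/|\Sigma|$ to each entry of each net point, and divide by $1+\zeta$.

**(ii)** On $[-B,B]$, the logistic function has slopes in $[\alpha,e^B\alpha]$, where $\alpha$ is its slope at $B$. Extend this restriction to a bijection $\phi$ of $\mathbb R$ with the same slope bounds.

For a probe $(z,w,c)$, put $\beta=w(1)-w(0)$. If $\beta\ne0$, let $t=\phi^{-1}((c-w(0))/\beta)$. The residual is then $\beta\big(\phi(t)-\phi(\langle\theta,(1,z)\rangle)\big)$. Define the surrogate
$$A=\alpha\beta\big(t-\langle\theta,(1,z)\rangle\big).$$
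If $\beta=0$, let $A=c-w(0)$. In both cases $A$ is affine in $\theta$, and $|A|\le|\mathrm{res}|\le e^B|A|$. Lemma 6 applies to the surrogate matrix of a star, with rank at most $m+2$ and $c=1+e^{2B}$.

For the cover, round each coordinate of $\theta$ toward zero to a multiple of $\zeta/(m+1)$. This suffices because both log-probabilities are $1$-Lipschitz in the logit.

**(iii)** The function $\varphi(z_S,\cdot)$ has $\nu$-mean one, so $\varphi\le1+\Lambda$. This gives the value of $s$.

Let $K=\lceil36\Lambda^2/\eta^2\rceil$, and split $[0,1]$ into $K$ equal intervals. Group the members $(P^j,\psi_j)$ of a star by the set $S$ of $P^j$ and by the box that contains the $S$-coordinates of the input of $\psi_j$. There are at most $\binom mkK^k$ groups. It suffices to show that none has $36K$ members.

Suppose otherwise, and keep exactly $36K$ members of one group. On the product of their common box with each interval, replace each $\varphi$ by its value at the center. The resulting surrogate matrix has rank at most $K+1$. Each entry differs from the true residual by at most $\Lambda/K\le\eta/6$.

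The diagonal entries thus exceed $\eta/2$ in absolute value. The off-diagonal part of each row has norm at most $\eta+6\Lambda/\sqrt K\le2\eta$. Lemma 6 with $c=17$ gives $36K\le17(K+1)$, a contradiction.

For the cover, use cubes of side at most $\zeta/(2\Lambda)$. On each cube, round the maximum of $\varphi$ up to a multiple of $\zeta/2$. The resulting function lies between $\varphi$ and $\varphi+\zeta$, so normalizing it gives a $\zeta$-cover. Counting the choices of $S$ and of the rounded values gives the stated size. ∎

## E Information-Theoretic Limits

We use a standard change-of-measure bound.

**Lemma 7.** *Let $j$ be uniform on a finite set $I$, and let the learner interact with environment $q^j$. Suppose that each output is correct for at most $k_0$ indices. For any reference environment $q^0$, the success probability is at most $k_0/|I|$ plus the smaller of*
$$\mathbb E^0\sum_{t\le T}\frac1{|I|}\sum_{j\in I}\mathrm{TV}(q^0_{a^t},q^j_{a^t})\qquad\text{and}\qquad\Big(\frac12\,\mathbb E^0\sum_{t\le T}\frac1{|I|}\sum_{j\in I}\mathrm{KL}(q^0_{a^t}\,\|\,q^j_{a^t})\Big)^{1/2},$$
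*where $\mathbb E^0$ refers to interaction with $q^0$.*

*Proof.* Under $q^0$, the average success probability is at most $k_0/|I|$. Each displayed quantity bounds the average total variation distance between transcripts. The first follows by coupling round by round. The second follows from the chain rule, Pinsker's inequality and Jensen's inequality. ∎

For Bernoulli means $p,p'\in[1/4,3/4]$, we use $\mathrm{KL}(p\,\|\,p')\le\frac{16}3(p-p')^2$.

### E.1 Proof of Theorem 4

Write the probes of the star as $\psi_l=(z_l,w_l,c_l)$, and put $A_{jl}=\mathrm{res}_{P^j}(\psi_l)$. The squared off-diagonal entries sum to at most $N\eta^2$. The set
$$I=\Big\{l:\ \sum_{j\ne l}A_{jl}^2\le2\eta^2\Big\}$$
therefore has at least $N/2$ elements. Each $l\in I$ satisfies $\sum_jA_{jl}^2\le3$.

The system has $n$ input controls and $\lceil\log_2N\rceil$ selector controls. A hidden node $Z$ applies $P^j$ to the inputs, for an unknown $j\in I$. If the selectors encode some $l\in I$ and the inputs equal $z_l$, the visible bit has mean $\frac14+\frac12w_l(Z)$. Otherwise it is fair.

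An action depends on $j$ only if it leaves $Z$ free and produces such a pair $(l,z_l)$. Its mean is then $\frac14+\frac12(c_l-A_{jl})$. Define $q^0$ by replacing $A_{jl}$ with zero. The average divergence per round is at most $\frac43\cdot3/|I|\le8/N$.

Suppose that an estimate is within $\eta/8$ of both instance $l$ and instance $j\ne l$. Then $|A_{jl}-A_{ll}|\le\eta/2$, so $|A_{jl}|>\eta/2$. For $l\in I$, fewer than eight indices $j$ have this property.

Lemma 7 with $k_0=8$ bounds the success probability by $16/N+2\sqrt{T/N}$. For $N\ge64$, this reaches $3/4$ only if $T\ge N/16$. ∎

### E.2 Proof of Theorem 5

Both constructions use a uniform $\sigma\in\{0,1\}^n$ and controls $X_1,\dots,X_n$, whose values are determined by the action. In both, setting only $X=\sigma'$ gives $Y=1$ if $\sigma'=\sigma$, and a fair bit otherwise. An estimate can therefore be $1/5$-accurate for at most one $\sigma$. By Lemma 7, it suffices to find $q^0$ such that
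$$\mathbb E_\sigma\mathrm{TV}(q^0_a,q^\sigma_a)\le2^{-n}\quad\text{for every action }a.\tag{10}$$

**(a)** Let $Z_0$ be a fair bit that can be neither seen nor set. Let $Z_j=Z_{j-1}\mathbf 1\{X_j=\sigma_j\}$ be hidden, and let $Y=\mathbf 1\{Z_n=Z_0\}$.

If any chain node is clamped, or if $X\ne\sigma$, then $Z_n$ is constant and $Y$ is fair. Hence (10) holds when $q^0$ is always fair.

**(b)** Let $U_1,\dots,U_n$ be independent fair bits that cannot be set and are revealed, together with $Y$, at the end. The hidden node $S_j=(K_j,G_j)\in\{0,1\}^2$ consists of a fresh fair pad $K_j$ and a tag
$$G_j=U_j\oplus X_j\oplus\sigma_j .$$
A clamp on $S_j$ fixes both coordinates. Values of all other nodes are read as bits through a fixed map from $\Sigma$ onto $\{0,1\}$. Starting from the constant $W_0=0$, define a hidden chain by
$$W_j=W_{j-1}\oplus K_j,\qquad W_{n+j}=\begin{cases}W_{n+j-1}\oplus K_j&\text{if }G_j=U_j,\\ \text{a fresh fair bit}&\text{otherwise,}\end{cases}$$
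for $1\le j\le n$. Let $Y=1-W_{2n}$. When only $X=\sigma$ is set, every pad enters twice, so $Y=1$.

Fix an action. Given $U$ and $\sigma$, all tags are determined.

*Case 1: Some $W_p$ with $p\ge n$ is clamped.* Take the largest such $p$. If every $S_j$ with $j>p-n$ is clamped, the law of $(U,Y)$ does not involve $\sigma$.

Otherwise $Y$ is fair given $U$. Indeed, either a mismatched tag after position $p$ inserts a fresh bit, or the pad of a free $S_j$ enters exactly once. The law of $(U,Y)$ is again independent of $\sigma$. In both situations, let $q^0_a$ be this common law.

*Case 2: None of $W_n,\dots,W_{2n}$ is clamped.* Let $q^0_a$ make $(U,Y)$ uniform. Given $U$, the true bit $Y$ is fair unless $G_j=U_j$ for every $j$. For a free $S_j$, this equality requires $\sigma_j=X_j$. For a clamped $S_j$, it requires $U_j$ to equal the tag chosen in advance. Over uniform $(\sigma,U)$, all $n$ equalities hold with probability $2^{-n}$.

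This proves (10) in both cases. ∎

### E.3 Proof of Theorem 6

Let $R=\frac1{200}\min\{T^{2/3},\sqrt{2^nT}\}$ and $\Delta=32R/T<1/4$. In the family (3), call an action *costly* if it clamps a chain node. Use the reward
$$\rho=\tfrac12Y+\tfrac12\mathbf 1\{\text{the action is not costly}\}.$$
The optimal actions are those that are not costly and have $X=\sigma$. A costly round has regret at least $1/2$, and every suboptimal round has regret at least $\Delta/2$.

Suppose that a learner has expected regret at most $R$ for every $\sigma$. By Markov's inequality, each of the following events has probability at most $1/8$: more than $16R$ rounds are costly; at least $T/2$ rounds are suboptimal.

Modify the learner so that, just before it would exceed $16R$ costly rounds, it switches permanently to a fixed action that is not costly. Let it output its most frequent setting of $X$. The modified learner identifies $\sigma$ with probability at least $3/4$.

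Let $q^0$ always return a fair bit. An action that is not costly differs from $q^0$ for only one $\sigma$. The total average divergence in Lemma 7 is therefore at most
$$\frac{16}3\Delta^2\big(16R+2^{-n}T\big)\le\frac{16\cdot1024}{3}\Big(\frac{16}{200^3}+\frac1{200^2}\Big)<0.15 .$$
The success probability is then at most $2^{-n}+\sqrt{0.075}<3/4$, a contradiction. ∎
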